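# Efficiency Bounds in Regression Discontinuity with Gevrey or Analytic Regression Functions: The Gain from a Polynomial Treatment Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sharp regression discontinuity design, a common treatment effect does not improve the optimal rate when the regression function has finitely many derivatives. This paper shows that it does when the regression function is Gevrey or analytic. For these classes, with Gaussian errors and a positive design density continuous at the cut-off, we find the asymptotic minimax mean squared error over all estimators, including its constant. In the analytic case the risk is of order $(\log n)/n$ if the effect is a polynomial of fixed degree, and $(\log n)^2/n$ if the effect is only as smooth as the baseline. The constant for a polynomial effect is explicit and involves the logarithmic mean of the two error variances.

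A least squares form of the partially polynomial estimator, tuned to the smoothness class, attains the polynomial-effect bound, and its conventional confidence interval is uniformly valid in large samples. In the same model, local polynomial estimators with nonnegative kernels and nonrandom tuning have asymptotic efficiency zero. If the functions are analytic and a fixed neighborhood of the cut-off is unobserved, the gain from a polynomial effect becomes a power of $n$, which we determine.

## 1 Introduction

The regression discontinuity (RD) effect is usually estimated by solving two boundary problems and subtracting the answers. This is the local polynomial estimator (LPE) of Hahn et al. (2001) and Porter (2003). Alternatively, one can fit a single smooth curve through the cut-off and add a parametric jump, as in Eubank and Speckman (1994) and Porter's partially linear estimator.

The working paper that introduced the partially polynomial estimator (PPE), hereafter the PPE paper, develops the second approach by also allowing finitely many derivatives to jump; see also Yu (2016). Its guiding idea is that the cut-off then behaves like an interior point. It leaves two questions open in its Section 3.2. Which approach is more efficient? And what is the efficiency constant for the treatment effect?

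Existing theory does not settle them. Porter (2003) shows that under finite smoothness the optimal rate is the same with or without a common effect. The theory of Donoho and Liu (1991) and Donoho (1994) identifies the best *linear* estimator, and determines the risk over all estimators within a factor of 1.25. Linear optimality at a boundary and in RD is studied by Cheng et al. (1997), Armstrong and Kolesár (2018, 2020), Gao (2018) and Imbens and Wager (2019). The closest recent work is Ghosh et al. (2025). They impose a linear treatment effect, compute minimax linear weights under a third-derivative bound, and report sizable gains in simulations.

This paper answers both questions for Gevrey and analytic classes, the two standard ways of bounding derivatives of all orders. There the interior-point idea changes the *rate*: a polynomial effect lowers the minimax risk by a factor of order $\log n$. We obtain the exact constants with and without that restriction. A PPE attains the smaller bound, and standard LPEs miss it by an unbounded factor. Gevrey classes contain bump functions, so the gain does not rest on unique continuation. When the functions are analytic and the design has a hole around the cut-off, the gain is polynomial in $n$.

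Exact pointwise constants for infinitely smooth functions without a jump go back to Golubev et al. (1996) and Lepski and Levit (1998). Ibragimov (2001) studies the deterioration at the ends of an interval. To our knowledge, the bounds for a jump, their dependence on the degree of the effect and on the two variances, and the polynomial-effect exponent with a hole are new. We do not find the constant over all estimators under finite smoothness. For that case Section 3.2 gives an exact comparison among linear estimators in a white noise model.

We observe $n$ independent copies of $(x,y)$ with $x\in[-1,1]$ and

$$y=m(x)+\tau(x)d+\varepsilon,\qquad d=1(x\ge c),\qquad E[\varepsilon|x]=0. \tag{1}$$

The cut-off $c\in(-1,1)$ is known, $m$ is the baseline, and $\tau$ is the conditional average treatment effect. The target is the jump $\alpha=\tau(c)$ of $g=m+\tau d$, which we also write as $\alpha(g)$.

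Section 2 constructs the estimator and states the main theorem. Section 3 covers implementation and two extensions, and Section 4 concludes. Proofs are in Appendix A and lemmas in Appendix B.

As for notation, $\pi$ is the usual number and $\mathcal P_p$ is the space of polynomials of degree at most $p$. We write $a_n\sim b_n$ if $a_n/b_n\to1$. The letters $C$ and $c_0$ denote positive constants that may change between lines. The Fourier transform is $\mathcal Fg(\omega)=\int g(u)e^{-i\omega u}du$. Finally, $\mathcal E_\gamma=\{\cos\theta:|\operatorname{Im}\theta|<\gamma\}$ is a Bernstein ellipse.

## 2 Efficient Partially Polynomial Estimation

### 2.1 Construction of the Estimator

Choose a window $I$ with $c$ in its interior, and an analytic map $\chi$ of $I$ onto $[-1,1]$ with $\chi'>0$. Let

$$S_{p,q}=\{P(\chi(x))+\tau(x)d:\ P\in\mathcal P_p,\ \tau\in\mathcal P_q\},\qquad \kappa=\frac{\chi'(c)}{\sqrt{1-\chi(c)^2}}.$$

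Let $w_i$ equal $w_+$ for treated observations and $w_-$ for the others. Define

$$\hat g=\arg\min_{u\in S_{p,q}}\sum_{x_i\in I}w_i\,(y_i-u(x_i))^2,\qquad \hat\alpha=\alpha(\hat g). \tag{2}$$

Thus $\hat\alpha$ is the coefficient of $d$ in one weighted regression on $1,\chi,\dots,\chi^p$ and $d,(x-c)d,\dots,(x-c)^qd$. Let $\hat s^2$ be the corresponding diagonal entry of the inverse of the weighted cross-product matrix. So that moments exist, we truncate $\hat\alpha$ to $[-n,n]$ and set it to zero if the regression is singular.

This is the profiled criterion of the PPE paper, with its moving kernel smoother replaced by a polynomial projection on the window. We call it the least squares PPE.

### 2.2 Connection with the Local Polynomial Estimator

If $\chi$ is affine and $q=p$, then $S_{p,q}$ consists of two unrelated polynomials, and (2) is the LPE with a uniform kernel. This is the reparametrization noted in the PPE paper.

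The estimators separate when $p$ grows and $q$ stays fixed. A polynomial of degree $p$ can vary over distances of order $p^{-2}$ near an endpoint, but only over distances of order $p^{-1}$ in the interior. Accordingly, Lemmas 3 and 6 show that two separate fits have variance of order $p^2/n$, whereas (2) has variance of order $p/n$. The number $\kappa p$ is the highest frequency that the baseline fit can reproduce near $c$.

### 2.3 Asymptotic Theory

**Assumption F.** The density $f$ of $x$ is bounded and bounded away from zero on $[-1,1]$, and is continuous at $c$.

**Assumption E.**

(a) $\sigma^2(x)=E[\varepsilon^2|x]$ is bounded and bounded away from zero, with right and left limits $\sigma_+^2$ and $\sigma_-^2$ at $c$.

(b) $E[|\varepsilon|^{2+\zeta}|x]$ is bounded for some $\zeta>0$.

**Assumption M.** For some $M>0$, the class $\mathcal M$ is one of the following.

(G) All functions with $|m^{(k)}|\le MA^k(k!)^s$ on $[-1,1]$ for every $k\ge0$, where $A>0$ and $s>1$.

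(A) All functions that are real on $[-1,1]$, and holomorphic and bounded by $M$ on $D$. Here $D\supset[-1,1]$ is a bounded, simply connected domain, symmetric about the real axis.

We compare the models

$$\Theta_q=\{(m,\tau):m\in\mathcal M,\ \tau\in\mathcal P_q,\ |\tau|\le M\text{ on }[-1,1]\},\qquad \Theta_\infty=\mathcal M\times\mathcal M.$$

The model $\Theta_0$ has a common effect. In $\Theta_\infty$ every derivative may jump. Let

$$R_n(\Theta)=\inf_{\tilde\alpha}\sup_\Theta E(\tilde\alpha-\alpha)^2$$

when $\varepsilon|x\sim N(0,\sigma^2(x))$. The infimum is over all estimators, including those that use $f$ and $\sigma^2(\cdot)$.

Under (A) we need a classical change of variable. For each nondegenerate closed interval $K\subset[-1,1]$ there are $\gamma_K>0$ and a conformal map $\chi_K:D\to\mathcal E_{\gamma_K}$ that takes $K$ increasingly onto $[-1,1]$. To obtain it, map $D\setminus K$ onto an annulus $1<|z|<e^{\gamma_K}$, symmetrically about the real axis, and compose with $\pm(z+1/z)/2$. By symmetry the result extends across $K$. Hale and Trefethen (2008) use similar maps in quadrature. We write $(\chi_+,\gamma_+)$ for $K=[c,1]$ and $(\chi_-,\gamma_-)$ for $K=[-1,c]$.

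The smoothness class enters through the following quantities.

* Under (G), take any fixed $I=[c-h,c+h]\subset(-1,1)$ and $\chi=(x-c)/h$, so that $\kappa=1/h$. Put
$$\Omega_n=A\Big(\frac{\log n}{2s}\Big)^s,\qquad B_n^\pm=\frac{\Omega_n\log n}{\pi(s+1)}.$$
* Under (A), take $I=[-1,1]$, $\chi=\chi_I$ and $\gamma=\gamma_I$. Put
$$\Omega_n=\frac{\kappa\log n}{2\gamma},\qquad B_n^\pm=\frac{\chi_\pm'(c)(\log n)^2}{8\gamma_\pm^2}.$$

The variances enter through

$$\Lambda=\frac{\sigma_+^2-\sigma_-^2}{\log\sigma_+^2-\log\sigma_-^2},\qquad \beta=\frac1\pi\log\frac{\sigma_+}{\sigma_-},$$

with $\Lambda=\sigma_+^2$ if they are equal. Set $a_{-1}=a_0=1$, and define

$$a_k=a_{k-2}\,\frac{(k-1)^2+\beta^2}{k^2+\beta^2}\quad(k\ge1),\qquad V_q=\pi\Lambda\sum_{k=0}^q(2k+1)a_k. \tag{3}$$

**Theorem 1.** *Suppose Assumptions F, E and M hold, and fix an integer $q\ge0$.*

*(a) With a polynomial effect,*
$$R_n(\Theta_q)\sim\frac{V_q\,\Omega_n}{nf(c)}.$$

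*(b) With an effect that is only as smooth as the baseline,*
$$R_n(\Theta_\infty)\sim\frac{\sigma_+^2B_n^++\sigma_-^2B_n^-}{nf(c)}.$$

*(c) In (2), take $p=p_n=\lceil(1+1/\log\log n)\,\Omega_n/\kappa\rceil$ and nonrandom weights $w_\pm\to\sigma_\pm^{-2}$. For any error law satisfying Assumption E, uniformly over $\Theta_q$,*
$$E(\hat\alpha-\alpha)^2\sim\frac{V_q\Omega_n}{nf(c)},\qquad \frac{nf(c)\hat s^2}{V_q\Omega_n}\xrightarrow{p}1,\qquad \frac{\hat\alpha-\alpha}{\hat s}\xrightarrow{d}N(0,1).$$

In both classes $B_n^\pm$ is of order $\Omega_n\log n$. Table 1 summarizes the resulting rates.

| Smoothness | Common effect | Unrestricted effect |
|---|---|---|
| $r$ derivatives (Porter, 2003) | $n^{-2r/(2r+1)}$ | $n^{-2r/(2r+1)}$ |
| Gevrey of order $s$ | $(\log n)^s/n$ | $(\log n)^{s+1}/n$ |
| Analytic | $(\log n)/n$ | $(\log n)^2/n$ |
| Analytic with a hole (Theorem 2) | $n^{-e_0+o(1)}$ | $n^{-e_\infty+o(1)}$, $e_\infty<e_0$ |

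Table 1: Orders of the minimax mean squared error

The constant $V_q$ is the same for every class in Assumption M, and neither bound depends on $M$. The two variances enter (b) additively, but they enter (a) through their logarithmic mean $\Lambda$, which is small whenever either variance is sufficiently small. This measures how much each side helps to fit the other. The logarithmic mean also occurs in Christoffel functions of weights with a jump (Foulquié Moreno et al., 2011), where the fitted function itself is continuous.

When $\sigma_+=\sigma_-=\sigma$, (3) reduces to

$$V_q=\pi\sigma^2\prod_{j=1}^{\lfloor q/2\rfloor}\Big(1+\frac1{2j}\Big)^2.$$

Hence $V_0=V_1=\pi\sigma^2$ and $V_2=V_3=9\pi\sigma^2/4$. Allowing a change of slope is then free, in line with the symmetry that the PPE paper observes in the partially linear estimator. It is free only for equal variances, since $V_1/V_0=1+3\beta^2/(1+\beta^2)$.

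Part (b) does not by itself rule out an efficient LPE under a common effect, because its two boundary biases might cancel. The next result rules this out.

**Corollary 1.** *Under the assumptions of Theorem 1 with Gaussian errors, let $\tilde\alpha$ be an LPE with any nonrandom sequence of orders, common to both sides. Suppose its kernel weights are nonnegative and do not depend on the outcomes, and that it is well defined with probability tending to one. Then, for every fixed $q$,*
$$\sup_{\Theta_0}E(\tilde\alpha-\alpha)^2\big/R_n(\Theta_q)\to\infty.$$

## 3 Discussions

### 3.1 Practical Issues

By Theorem 1(c), the interval $\hat\alpha\pm1.96\hat s$ has asymptotic coverage 95% uniformly over $\Theta_q$. It requires no bias correction, no estimate of $f$, and no value of $M$. Under (G) the window is irrelevant to first order, since only $p/h$ matters, and the effect needs to be polynomial only inside the window.

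The weights can be estimated. Set aside $\lfloor n^{1/2}\rfloor$ observations. On each side, fit a polynomial of degree $q$ to the $\lfloor n^{1/4}\rfloor$ of them nearest to $c$, and take the mean squared residual. The residuals do not depend on $\tau$, and $\mathcal M$ is equicontinuous, so these estimates of $\sigma_\pm^2$ are uniformly consistent. Conditioning on them shows that the last two conclusions of Theorem 1(c) hold for (2) computed from the remaining data.

The procedure does require $q$, and either $(s,A)$ or $D$. A conservative $A$ or $D$ preserves validity at the cost of a constant factor. We make no claim about choosing them from the data. The results are also first-order statements in which $\log n$ is treated as large. They do not remove the finite-sample concerns of Gelman and Imbens (2019) about high-order polynomials.

### 3.2 Extensions

The first extension concerns donut designs, in which observations near the cut-off are unavailable or discarded; see Noack and Rothe (2023). Let

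$$E_-=[-1,c_-],\qquad E_+=[c_+,1],\qquad E=E_-\cup E_+,\qquad -1<c_-<c<c_+<1.$$

For $K\in\{E_-,E_+,E\}$, let $H_K$ be the harmonic measure of $K$: it is harmonic on $D\setminus K$, equals one on $K$, and vanishes on $\partial D$. Define

$$e_\infty=\min\{H_{E_-}(c),H_{E_+}(c)\},\qquad e_0=\min_{c_-\le x\le c_+}H_E(x).$$

**Theorem 2.** *Suppose Assumptions E and M(A) hold, and $f$ is bounded and bounded away from zero on $E$ and vanishes elsewhere.*

*(a) $R_n(\Theta_\infty)=n^{-e_\infty+o(1)}$.*

*(b) $R_n(\Theta_q)=n^{-e_0+o(1)}$ for every fixed $q$.*

*(c) $e_\infty<e_0<1$. If $c_\pm=c\pm\delta$ with $\delta$ small, then $1-e_\infty\ge c_0\sqrt\delta$ and $1-e_0\le C\delta$.*

Part (a) is a standard type of extrapolation result; see Demanet and Townsend (2019), Trefethen (2020), and, for treatment effects, arXiv:2612.45279. Part (b) has a different mechanism. The $(q+1)$th derivative of $g$ is one analytic function observed on both sides of the hole, so it can be interpolated. The jump is recovered by integrating across the hole, and the hardest point on the way sets the exponent. In particular, $e_0$ depends neither on $q$ nor on the position of $c$ within the hole.

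The second extension shows what remains of the gain under finite smoothness. Observe $g=m+\tau d\in L^2(\mathbb R)$ in homoskedastic Gaussian white noise, with $\int(m^{(r)})^2\le L^2$ and $\tau\in\mathcal P_q$, where $0\le q\le r-1$. For $q=r-1$ the two sides satisfy no matching conditions at $c$. Let $R^{\rm lin}_{r,q}$ be the minimax risk among linear estimators.

**Proposition 1.** *In this model,*
$$\frac{R^{\rm lin}_{r,q}}{R^{\rm lin}_{r,0}}=\prod_{j=1}^{\lfloor q/2\rfloor}\frac{\sin^2((2j+1)\pi/2r)}{\sin^2(j\pi/r)},\qquad \frac{R^{\rm lin}_{r,r-1}}{R^{\rm lin}_{r,0}}=\frac1{r\sin^2(\pi/2r)}.$$

The last ratio is $1$ for $r\le2$, is $4/3$ for $r=3$, and grows like $4r/\pi^2$. Theorem 1 thus behaves as if $r$ were of order $\log n$. The case $q=r-1$ corresponds to a known sharp inequality on the half-line (Kalyabin, 2004).

## 4 Conclusion

For Gevrey and analytic baselines, the RD problem has an explicit efficiency bound over all estimators. When the effect is polynomial, treating the cut-off as an interior point attains that bound and improves on the unrestricted bound by a factor of order $\log n$. The constant over all estimators under finite smoothness, and the behavior when $q$ grows with $n$, are not determined here.

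## Appendix A: Proofs of the Main Results

Under (G), put $\Phi(\omega)=s(|\omega|/A)^{1/s}$. Then

$$\Phi(\lambda\Omega_n)=\tfrac12\lambda^{1/s}\log n,\qquad |\omega|^k\le A^k(k!)^se^{\Phi(\omega)}, \tag{4}$$

where the inequality follows from $z^k\le k!e^z$.

We also use two theorems of Bernstein. First, a polynomial $P\in\mathcal P_p$ satisfies $|P|\le e^{\gamma p}\sup_{[-1,1]}|P|$ on $\mathcal E_\gamma$. Second, a holomorphic function bounded by $M$ on $\mathcal E_\gamma$ is within $2Me^{-\gamma p}/(e^\gamma-1)$ of $\mathcal P_p$, uniformly on $[-1,1]$.

### Proof of Theorem 1: lower bounds

Let $W=f/\sigma^2$. Suppose that $\tau_n(c)=1$ and that $t(m_n,\tau_n)\in\Theta$ for $|t|\le t_n$. Put $g_n=m_n+\tau_nd$.

Apply the van Trees inequality (Gill and Levit, 1995) conditionally on the design, with the squared-cosine prior on $[-t_n,t_n]$. Then use Cauchy–Schwarz. For every estimator and every design event $\mathcal D$,

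$$\sup_\Theta E[1_{\mathcal D}(\tilde\alpha-\alpha)^2]\ge\frac{\Pr(\mathcal D)^2}{n\int Wg_n^2+\pi^2t_n^{-2}}. \tag{5}$$

Call $(m_n,\tau_n)$ *admissible* if one can take $t_n=n^{-1/2+\eta}$ for some $\eta>0$. In that case $t_n^{-2}$ is negligible compared with $n$ divided by any power of $\log n$. In each case below we construct an admissible direction for a fixed small $\epsilon>0$, apply (5), and let $\epsilon\downarrow0$.

*Part (a) under (A).* Take $p=\lfloor(1-\epsilon)\log n/(2\gamma)\rfloor$. Let $g_n$ minimize $\int Wg^2$ over $S_{p,q}$ subject to $\alpha(g)=1$. Lemma 3(i) gives

$$\int Wg_n^2\sim\frac{f(c)}{(1-\epsilon)V_q\Omega_n}. \tag{6}$$

By Lemma 2 and Bernstein's inequality, $|\tau_n|\le Cp^{2q+1}$ on $[-1,1]$, and $|m_n|\le Cp^{2q+1}e^{\gamma p}\le n^{(1-\epsilon)/2+o(1)}$ on $D$. So the direction is admissible.

*Part (a) under (G).* Let $g^*=F+J1_{[0,\infty)}$ be extremal in Lemma 1, normalized by $J(0)=1$. Put $\Omega=(1-\epsilon)\Omega_n$ and $g_n(x)=g^*(\Omega(x-c))$. Dominated convergence gives (6).

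By the Paley–Wiener–Schwartz theorem, $|F(z)|\le C(1+|z|)^Ne^{|\operatorname{Im}z|}$ for some $N$. Cauchy's estimate on circles of radius $k$ gives $|F^{(k)}(u)|\le C(1+\epsilon)^k(1+|u|)^N$ for real $u$. Hence, by (4),

$$|m_n^{(k)}|\le C\Omega^Ne^{\Phi((1-\epsilon^2)\Omega_n)}A^k(k!)^s,\qquad |\tau_n|\le C\Omega^q.$$

So the direction is admissible.

*Part (b).* Suppose $m_\pm(c)=1$, $\int_c^1Wm_+^2\le1/v_+$ and $\int_{-1}^cWm_-^2\le1/v_-$. With $\lambda_\pm=v_\pm/(v_++v_-)$, take

$$m_n=-\lambda_-m_-,\qquad \tau_n=\lambda_+m_++\lambda_-m_-.$$

Then $\tau_n(c)=1$ and $\int Wg_n^2\le1/(v_++v_-)$. It remains to choose $m_\pm$.

Under (A), use the extremal polynomials of Lemma 3(ii) in the variables $\chi_\pm(x)$, with degrees $\lfloor(1-\epsilon)\log n/(2\gamma_\pm)\rfloor$. They give $v_\pm\sim(1-\epsilon)^2\sigma_\pm^2B_n^\pm/f(c)$. They are bounded on their own intervals by (8) below, so Bernstein's inequality gives admissibility.

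Under (G), take $F$ and $B$ from Lemma 5 with $\Omega=(1-\epsilon)\Omega_n$. Take a cut-off function $\phi$ as in Lemma 4 with $\phi(c)=1$, supported where $W/W(c\pm)$ lies between $1/(1+\epsilon)$ and $1+\epsilon$ on the respective sides. Put

$$m_\pm(x)=\phi(x)F(\pm(x-c))/B.$$

We may take $v_\pm=B\sigma_\pm^2/((1+\epsilon)f(c))$, and $B=(1-\epsilon)^{1+1/s}B_n^\pm$. Admissibility follows from the derivative bounds in Lemmas 4(i) and 5.

### Proof of Theorem 1: upper bounds

*Parts (a) and (c).* Apply Lemma 6 with $S=S_{p_n,q}$, $\ell=\alpha$, and $w=\sigma_\pm^{-2}$ on the two sides. Lemma 2 verifies its conditions.

By Lemma 3(i), $v\sim V_q\Omega_n/f(c)$ and the representer concentrates at $c$. Since $w(x)\sigma^2(x)\to1$ as $x\to c$, both the conditional variance and $\hat s^2$ equal $(1+o(1))v/n$. By Lemma 4(ii), the conditional bias is $o(\sqrt{v/n})$, uniformly over $\Theta_q$. The centered estimator does not depend on $(m,\tau)$, so the normal limit is uniform.

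Truncation does not increase the error for $n\ge M$, and the exceptional design event contributes at most $4n^2e^{-n^{1/3}}$ to the risk. This bounds the risk from above. The normal limit bounds it from below, which proves (c), and hence (a).

*Part (b).* Use Lemma 6 with $w=\sigma^{-2}$, setting the estimator to zero on the exceptional event.

Under (A), fit a polynomial in $\chi_\pm$ of degree $\lceil(1+\epsilon)\log n/(2\gamma_\pm)\rceil$ on each side, and take $\ell=\alpha$. The approximation error is $o(n^{-1/2})$. By Lemma 3(ii), the risk is $(1+\epsilon)^2+o(1)$ times the stated bound.

Under (G), take $\psi$ and $G$ from Lemma 5 with $\Omega=(1+\epsilon)\Omega_n$. Take $\phi$ as above, supported in $I$, and define

$$\ell(u)=\int\{\psi(x-c)-\psi(c-x)\}\phi(x)u(x)\,dx.$$

For $u\in2\mathcal M$, Parseval's identity and Lemma 4(i) give

$$\Big|u(c)-\int\psi(\pm(x-c))\phi u\Big|\le\frac1{2\pi}\int|G||\mathcal F(\phi u)|\le C\int(1+|\omega|)^{1/2}e^{-\max\{\Phi(\Omega),\Phi(\omega)\}}d\omega=o(n^{-1/2}).$$

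So $\ell(g)-\alpha=o(n^{-1/2})$ uniformly over $\Theta_\infty$. The squared norm of $\ell$ on $L^2(W)$ is at most $(1+\epsilon)B(\sigma_+^2+\sigma_-^2)/f(c)$, where now $B=(1+\epsilon)^{1+1/s}B_n^\pm$.

Apply $\ell$ to separate fits of degree $p_n$ on the two halves of $I$. By Lemmas 4(ii) and 6, the risk is at most $(1+\epsilon)^{2+1/s}+o(1)$ times the stated bound. Let $\epsilon\downarrow0$. ∎

### Proof of Corollary 1

Passing to subsequences, we may assume that the order either diverges or equals a constant $r$.

Suppose it diverges. For any fixed $q'$ and large $n$, the error of the LPE, where defined, does not depend on $\tau\in\mathcal P_{q'}$. By (5), its maximal risk over $\Theta_0$ is at least $(1-o(1))R_n(\Theta_{q'})$. Moreover $V_{q'}\to\infty$ as $q'\to\infty$, because $a_{2j}\ge\prod_{i\le j}(1-1/(2i))^2\ge1/(4j)$. This gives the claim.

Suppose the order is $r$, and write $\tilde\alpha=\sum\psi_iy_i$. Then $\sum|\psi_i|\ge1$, and the weights, ordered by $x_i$, change sign at most $k=2r+1$ times. So there is a polynomial $Q$ of degree at most $k$, with leading coefficient $\pm1$ and all roots in $[-1,1]$, such that $\psi_iQ(x_i)\ge0$ for every $i$.

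Put $\eta=c_0n^{-1/(2k+1)}$. With probability tending to one, every interval of length $2\eta$ contains at most $Cn\eta$ observations. On this event there are two possibilities.

* If $\sum\psi_i^2\ge n^{-2k/(2k+1)}$, the conditional variance is at least of that order.
* Otherwise, for small $c_0$, Cauchy–Schwarz shows that the observations within $\eta$ of a root of $Q$ carry absolute weight at most $1/2$. Then $\sum\psi_iQ(x_i)\ge\eta^k/2$. The coefficients of $Q$ are bounded, so the bias at one of the baselines $1,x,\dots,x^k$ is at least of order $\eta^k$.

Small fixed multiples of these monomials belong to $\mathcal M$. Summing their risks shows that the maximal risk is at least of order $n^{-2k/(2k+1)}$. ∎

### Proof of Theorem 2

*Upper bounds.* Fit polynomials in $\chi_{E_\pm}$ of degree $\lceil\log^2n\rceil$ separately on $E_\pm$, and use zero on the exceptional event of Lemma 6. Applied to the coordinates in an orthonormal basis, that lemma shows that the fit has mean squared $L^2(E)$ error $n^{-1+o(1)}$.

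Project the fit onto the compact convex set of regression functions in the model. This does not increase the error, and by analyticity the projection determines a pair $(m,\tau)$. By Jensen's inequality it now suffices to prove, for the relevant exponent $e$ and every small $\eta>0$,

$$|\tau(c)|\le C\Delta^{e-\eta}\quad\text{for }(m,\tau)\in2\Theta,\qquad \Delta=\|m+\tau d\|_{L^2(E)}. \tag{7}$$

Each derivative of $g$ is uniformly bounded on $E_\pm$. The Gagliardo–Nirenberg interpolation inequality therefore bounds any fixed derivative on $E$, including $g$ itself, by $C\Delta^{1-\eta}$.

We use the two-constants theorem: a holomorphic function bounded by $1$ on $D$ and by $\delta\le1$ on $K$ is bounded by $\delta^{H_K(z)}$ at $z$. For $\Theta_\infty$, apply it to $m$ with $K=E_-$ and to $m+\tau$ with $K=E_+$. This gives (7).

For $\Theta_q$, we have $m^{(q+1)}=g^{(q+1)}$ on all of $E$, and $m^{(q+1)}$ is uniformly bounded on each compact subset of $D$. The harmonic measures of $E$ in subdomains exhausting $D$ converge to $H_E$ uniformly on the hole. Hence $|m^{(q+1)}|\le C\Delta^{e_0-2\eta}$ on $[c_-,c_+]$.

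Taylor expansion from $c_-$ gives the same bound for $m^{(j)}(c_+)$, $j\le q$. It therefore holds for $\tau^{(j)}(c_+)=g^{(j)}(c_+)-m^{(j)}(c_+)$. These values determine $\tau$, which proves (7).

*Lower bounds.* By Le Cam's two-point bound, it suffices to find a member of the model with $|g|\le Cn^{-1/2}$ on $E$ and $\alpha^2$ of the required order.

For (a), let $K$ be $E_-$ or $E_+$. For $x\in[-1,1]\setminus K$ we have $1-H_K(x)=\operatorname{arccosh}|\chi_K(x)|/\gamma_K$. Let $T_p$ be the Chebyshev polynomial of degree $p=\lfloor\log n/(2\gamma_K)\rfloor$, and put $\tau=Mn^{-1/2}T_p\circ\chi_K$. Then $\tau\in\mathcal M$ and $\tau(c)^2\ge c_0n^{-H_K(c)}$. Take $m=0$ if $K=E_+$, and $m=-\tau$ if $K=E_-$.

For (b), it suffices to use a constant effect. The construction is then conformally invariant, so a symmetric Riemann map lets us take $D$ to be the unit disc. Fix $e_0<t_0<t<1$. Let $H$ be the harmonic measure of $E$ in a slightly larger concentric disc $D'$, chosen so that $H(x^*)<t_0$ at some point $x^*$ of the hole.

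We claim that the component $U$ of $\{H>t_0\}$ containing $E_+$ does not meet $E_-$. Otherwise a path in $\{H>t_0\}$ joins $c_+$ to $c_-$. By symmetry we can fold it into the closed upper half-plane. Together with its mirror image it then winds once around $x^*$. Since $H$ is superharmonic on $D'$, the minimum principle gives $H(x^*)>t_0$, a contradiction.

Choose $\phi\in C_c^\infty(U)$ equal to one near the compact set $U\cap\{H\ge t\}$. Then $\phi=d$ on $E$, and $\bar\partial\phi$ is supported in $\{H<t\}$.

Hörmander (1990, Theorem 4.4.2) shows that, for any subharmonic $\varphi$ on $D'$, the equation $\bar\partial v=\bar\partial\phi$ has a solution with $\int|v|^2e^{-\varphi}\le C\int|\bar\partial\phi|^2e^{-\varphi}$. The constant depends only on $D'$. Taking $\varphi=-2NH$ gives

$$\int_{D'}|v|^2e^{2NH}\le Ce^{2Nt}.$$

The function $F=\phi-v$ is holomorphic on $D'$, and $v$ is holomorphic on $\{H>1-\eta\}$ for $0<\eta<1-t$. The mean value inequality gives

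$$|F|\le Ce^{Nt}\ \text{ on }D,\qquad |F-d|\le Ce^{Nt-N(1-\eta)}\ \text{ on }E.$$

Replacing $F$ by $(F(z)+\overline{F(\bar z)})/2$ makes it real on the real axis and preserves both bounds.

Take $\tau=c_0e^{-Nt}$ and $m=-\tau F$, with $N$ defined by $e^{-N(1-\eta)}=n^{-1/2}$. For small $c_0$ this pair lies in $\Theta_0$. It satisfies $|g|\le Cn^{-1/2}$ on $E$ and $\alpha^2=c_0^2n^{-t/(1-\eta)}$. Let $\eta\downarrow0$ and $t\downarrow e_0$.

*Part (c).* Inside the hole, the strong maximum principle gives $\max(H_{E_-},H_{E_+})<H_E<1$. By the formula for $H_K$ above, $H_{E_-}$ decreases and $H_{E_+}$ increases across the hole. If $H_E$ is minimized at $x^*\le c$, then $e_0>H_{E_-}(x^*)\ge H_{E_-}(c)\ge e_\infty$. The case $x^*\ge c$ is symmetric.

For the last claim, let $G_K$ be the Green function of $\mathbb C\setminus K$ with pole at infinity. On $\partial D$ it is bounded above and away from zero, uniformly for small $\delta$. By the maximum principle, $1-H_K$ lies between two constant multiples of $G_K$.

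Now $G_{E_+}(c)$ is of order $\sqrt\delta$. Also $E\supset\{\delta\le|x-c|\le b\}$ for a fixed $b>0$, and the Green function of this smaller set is at most $\frac12\log\frac{b+\delta}{b-\delta}$ on the hole. Hence $G_E\le C\delta$ there. ∎

### Proof of Proposition 1

Take $c=0$. Let $K_q$ be the best constant in $\alpha^2\le K_q(\|g\|_2^2+\|m^{(r)}\|_2^2)$. By dilation, the squared modulus of continuity of $\alpha$ is $K_q\epsilon^{2-1/r}L^{1/r}$ times a factor depending only on $r$. At noise level $\sigma$, the minimax linear risk is the supremum over $\epsilon$ of the squared modulus times $\sigma^2/(4\sigma^2+\epsilon^2)$ (Donoho, 1994). So the risk ratio is $K_q/K_0$.

Put $T(\omega)=\sum_{j\le q}\tau^{(j)}(0)(i\omega)^{-j-1}$. Then $\mathcal Fm^{(r)}=(i\omega)^r(\mathcal Fg-T)$. For given $\tau$, minimizing $\|g\|_2^2+\|m^{(r)}\|_2^2$ frequency by frequency leaves

$$\frac1{2\pi}\int\frac{\omega^{2r}}{1+\omega^{2r}}|T(\omega)|^2d\omega.$$

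Derivatives of odd and even order decouple in this quadratic form. After changes of sign, its entry for orders $2j$ and $2k$ is $1/(2r\sin(\theta_j+\theta_k))$, where $\theta_j=(4j+1)\pi/(4r)$. The trigonometric form of Cauchy's determinant gives

$$K_q=2r\sin(2\theta_0)\prod_{j=1}^{\lfloor q/2\rfloor}\frac{\sin^2(\theta_j+\theta_0)}{\sin^2(\theta_j-\theta_0)}.$$

This is the first formula. The second follows from the identities $\prod_{j=0}^{r-1}\sin\frac{(2j+1)\pi}{2r}=2^{1-r}$ and $\prod_{j=1}^{r-1}\sin\frac{j\pi}r=r2^{1-r}$. ∎

## Appendix B: Lemmas

Let $\mathcal S$ be the space of functions $g=F+J1_{[0,\infty)}$ in $L^2(\mathbb R)$ such that $J\in\mathcal P_q$ and $F$ is a tempered distribution with spectrum in $[-1,1]$. Such an $F$ is entire. Equivalently, $g\in L^2$ and

$$\mathcal Fg(\omega)=\sum_{j\le q}J^{(j)}(0)(i\omega)^{-j-1}\qquad\text{for }|\omega|>1.$$

Put $\alpha(g)=J(0)$ and $\|g\|_\sigma^2=\sigma_+^{-2}\int_0^\infty|g|^2+\sigma_-^{-2}\int_{-\infty}^0|g|^2$.

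**Lemma 1.** *The maximum of $\alpha(g)^2/\|g\|_\sigma^2$ over nonzero real $g\in\mathcal S$ is $V_q$.*

*Proof.* We construct the Riesz representer $g^*$ of $\alpha$ in the complex space $\mathcal S$. It is real because $\mathcal S$ is closed under conjugation, and the maximum equals $\alpha(g^*)$. The norms for different $\sigma_\pm$ are equivalent, and both sides of the claim are continuous in $\sigma_\pm$. So we may assume $\beta\ne0$.

*Step 1: a family of candidates.* Using principal branches, define

$$X(z)=\Big(\frac{z-1}{z+1}\Big)^{i\beta}\quad(z\notin[-1,1]),\qquad Y(z)=\Big(\frac{1-z}{1+z}\Big)^{i\beta}=\sum_{k\ge0}y_kz^k\quad(|z|<1).$$

Then $X$ is bounded and $X(1/z)=Y(z)$. Also $X=e^{-\pi\beta}Y$ in the upper half of the unit disc, and $X=e^{\pi\beta}Y$ in the lower half.

Given $R(t)=\sum_{k\le q}r_kt^k$, put $\Psi(z)=R(1/z)X(z)/(iz)$. Let $T$ be the principal part at zero of $R(1/z)Y(z)/(iz)$. Define

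$$G_+=\frac{\sigma_+^2(T-e^{-\pi\beta}\Psi)}{2\sinh\pi\beta}\quad(\operatorname{Im}z<0),\qquad G_-=-\frac{\sigma_-^2(T-e^{\pi\beta}\Psi)}{2\sinh\pi\beta}\quad(\operatorname{Im}z>0).$$

The poles at zero cancel, so both functions are bounded and $O(1/|z|)$. By the Paley–Wiener theorem they are the Fourier transforms of $L^2$ functions supported on $[0,\infty)$ and $(-\infty,0]$, respectively. Let $g_R$ be the sum of these two functions.

Since $e^{\pi\beta}=\sigma_+/\sigma_-$, on the real axis we have

$$G_++G_-=\sigma_+\sigma_-T\quad(|\omega|>1),\qquad \sigma_+^{-2}G_++\sigma_-^{-2}G_-=\Psi\,1(|\omega|>1).$$

The first identity shows that $g_R\in\mathcal S$, with $\alpha(g_R)=\sigma_+\sigma_-\mathcal L(R)$, where $\mathcal L(R)=\sum r_ky_k$.

Any $g\in\mathcal S$ has $\mathcal Fg=Q(1/\omega)/(i\omega)$ for $|\omega|>1$, with $Q\in\mathcal P_q$ and $Q(0)=\alpha(g)$. The second identity, Parseval's formula and the substitution $t=1/\omega$ give

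$$\langle g_R,g\rangle_\sigma=\frac1{2\pi}\int_{-1}^1R(t)\overline{Q(t)}\,Y(t)\,dt.$$

*Step 2: the choice of $R$.* Collapsing a contour around $[-1,1]$ in the formula for the Laurent coefficients of $X$ gives

$$y_k=\frac{\sinh\pi\beta}{\pi i}\int_{-1}^1t^{k-1}Y(t)\,dt\qquad(k\ge1).$$

Since $y_1=-2i\beta$, we get $\mu_0:=\int_{-1}^1Y=2\pi\beta/\sinh\pi\beta$. With $d\mu=Y\,dt/\mu_0$, it follows that $\mathcal L(tP)=-2i\beta\int P\,d\mu$ for every polynomial $P$.

The monic orthogonal polynomials for the bilinear form $\int PQ\,d\mu$ are the Jacobi polynomials with parameters $(i\beta,-i\beta)$. The Jacobi recurrence, which extends analytically in the parameters, reads

$$\Pi_0=1,\qquad \Pi_1=t+i\beta,\qquad \Pi_{k+1}=t\Pi_k-\lambda_k\Pi_{k-1},\qquad \lambda_k=\frac{k^2+\beta^2}{4k^2-1},$$

and $\int\Pi_k^2d\mu=\lambda_1\cdots\lambda_k$. Take

$$R(t)=\frac{2\pi}{\mu_0}\sum_{k\le q}\frac{\Pi_k(0)\Pi_k(t)}{\lambda_1\cdots\lambda_k}.$$

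Then $\langle g_R,g\rangle_\sigma=\overline{Q(0)}$ for every $g\in\mathcal S$, so $g^*=g_R$.

*Step 3: the value.* For $k\ge1$ we have $\mathcal L(t\Pi_k)=0$. Hence $\mathcal L(\Pi_k)$ and $\Pi_k(0)$ both satisfy the real recursion $z_{k+1}=-\lambda_kz_{k-1}$. Their initial values are $(1,-i\beta)$ and $(1,i\beta)$, so they are complex conjugates. Therefore

$$\alpha(g^*)=\frac{2\pi\sigma_+\sigma_-}{\mu_0}\sum_{k\le q}u_k,\qquad u_k=\frac{|\Pi_k(0)|^2}{\lambda_1\cdots\lambda_k}.$$

The prefactor equals $\pi\Lambda$. Finally, $u_0=1$, $u_1=3\beta^2/(1+\beta^2)$ and $u_{k+1}=u_{k-1}\lambda_k/\lambda_{k+1}$, so $u_k=(2k+1)a_k$. ∎

**Lemma 2.** *For fixed $q$ and large $p$, every $g=P\circ\chi+\tau d\in S_{p,q}$ satisfies, on $I$,*
$$\|g\|_\infty\le Cp\|g\|_2,\qquad \|\tau\|_\infty+\|P\circ\chi\|_\infty\le Cp^{2q+1}\|g\|_2.$$

*Proof.* On a fixed interval, the inequalities of Markov and Nikolskii give

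$$\|P^{(j)}\|_\infty\le Cp^{2j+1}\|P\|_2\qquad(P\in\mathcal P_p). \tag{8}$$

Work in the variable $t=\chi(x)$. By analyticity, $\tau\circ\chi^{-1}$ is within $Ce^{-c_0p}\|\tau\|_\infty$ of some $\tilde\tau\in\mathcal P_p$ in the $C^q$ norm. Apply (8) on each side of the cut-off to $\tilde g=P+\tilde\tau d$. The jumps of its derivatives of orders $0,\dots,q$ are at most $Cp^{2q+1}\|\tilde g\|_2$.

The derivatives of these orders of $\tau\circ\chi^{-1}$ at $\chi(c)$ determine $\tau$. Hence

$$\|\tau\|_\infty\le Cp^{2q+1}\big(\|g\|_2+e^{-c_0p}\|\tau\|_\infty\big).$$

For large $p$ the last term can be absorbed on the left. The other bounds follow by applying (8) to $\tilde g$ with $j=0$. ∎

**Lemma 3.** *Let $W$ be bounded and bounded away from zero.*

*(i) If $W(c\pm)=f(c)/\sigma_\pm^2$, then*
$$v_p:=\max_{g\in S_{p,q}}\frac{\alpha(g)^2}{\int_IWg^2}\sim\frac{V_q\,\kappa p}{f(c)}.$$
*For the maximizer, the fraction of $\int_IWg^2$ lying outside any fixed neighborhood of $c$ tends to zero.*

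*(ii) If $W$ has limit $W_0$ at an endpoint $t_0$ of $[-1,1]$, then*
$$\max_{P\in\mathcal P_p}\frac{P(t_0)^2}{\int_{-1}^1WP^2}\sim\frac{p^2}{2W_0}.$$

Part (ii) is classical. The compactness step in (i) is in the spirit of Lubinsky (2008).

*Proof of (i).* Put $x(\theta)=\chi^{-1}(\cos\theta)$, and define $\theta_0\in(0,\pi)$ by $x(\theta_0)=c$. Then $x'(\theta_0)=-1/\kappa$. We use the local variable $u=p(\theta_0-\theta)$.

*Lower bound on $v_p$.* Take a real $g=F+J1_{[0,\infty)}\in\mathcal S$ with $J(0)=1$ and $\|g\|_\sigma^2\le(1+\epsilon)/V_q$. By altering $\mathcal Fg$ on $(-1,1)$, we may assume that $\mathcal Fg$ is smooth. Then $g$ decreases faster than any power. Define

$$\tilde g(\theta)=\sum_{l\in\mathbb Z}\big\{g(p(\theta_0-\theta+2\pi l))+g(p(\theta_0+\theta+2\pi l))\big\}.$$

On $[0,\pi]$ this equals $g(p(\theta_0-\theta))+O(p^{-2})$. For integers $k>p$,

$$\int_0^\pi\tilde g(\theta)\cos k\theta\,d\theta=\frac1p\operatorname{Re}\big[e^{ik\theta_0}\mathcal Fg(k/p)\big]=\operatorname{Re}\Big[e^{ik\theta_0}\sum_{j\le q}\frac{p^jJ^{(j)}(0)}{(ik)^{j+1}}\Big]. \tag{9}$$

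Let $\tau(x)=J(p\kappa(x-c))$ and $U(\theta)=\tau(x(\theta))$. The function $U$ is even, each of its derivatives is $O(p^q)$, and $U(\theta_0)=1$. For $1\le j\le q$,

$$(-1)^jU^{(j)}(\theta_0)=p^jJ^{(j)}(0)+O(p^{j-1}).$$

Integrate $\int_0^{\theta_0}U\cos k\theta\,d\theta$ by parts $q+2$ times. The boundary terms at zero vanish by evenness. For $k>p$, the result equals (9) up to $O(k^{-2})$.

Thus $\tilde g-U1(\theta\le\theta_0)$ is within $O(p^{-3/2})$, in $L^2[0,\pi]$, of a cosine polynomial of degree $p$. Adding $\tau d$ to that polynomial gives $g_p\in S_{p,q}$ with $\alpha(g_p)=1$ and

$$p\int_IWg_p^2\to f(c)\|g\|_\sigma^2/\kappa.$$

Letting $\epsilon\downarrow0$ gives $\liminf v_p/p\ge V_q\kappa/f(c)$.

*Upper bound on $v_p$.* Now let $g_p=P_p\circ\chi+J_p(p\kappa(x-c))d$ be the maximizer, normalized by $J_p(0)=1$. By the first part, $p\int Wg_p^2=p/v_p$ is bounded. Let $N_p\ge1$ be the largest absolute coefficient of $J_p$. Put $F_p(u)=P_p(\cos(\theta_0-u/p))$, which has spectrum in $[-1,1]$.

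Fix a small $\delta>0$. On $|u|\le\delta p$ the Jacobian $|x'(\theta)|$ is bounded away from zero. So there $F_p$ is the sum of a function bounded in $L^2$ and a function bounded pointwise by $CN_p(1+|u|)^q$. For $|u|>\delta p$, Lemma 2 gives $|F_p|\le C|u|^{2q+1}$. Therefore $F_p/N_p$ is bounded in $L^2((1+|u|)^{-4q-4}du)$.

Every subsequence thus has a further subsequence along which $F_p/N_p\to F$ weakly and $J_p/N_p\to J\ne0$. The limit $F$ has spectrum in $[-1,1]$. Also $p\kappa(x(\theta_0-u/p)-c)\to u$ locally uniformly. By weak lower semicontinuity on compact sets, $g=F+J1_{[0,\infty)}$ satisfies

$$\frac{f(c)}\kappa\|g\|_\sigma^2\le\liminf\frac p{v_pN_p^2}.$$

Here $1/N_p\to J(0)$. If $J(0)=0$, then $g=0$. The entire function $F$ would then vanish on the negative axis, forcing $F=0$ and $J=0$, a contradiction. So $J(0)>0$. Lemma 1 gives $\|g\|_\sigma^2\ge J(0)^2/V_q$, and hence $\liminf p/v_p\ge f(c)/(\kappa V_q)$.

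*Concentration.* Halve $W$ outside the given neighborhood, and let $v_p'$ be the resulting maximum. Then $v_p'\sim v_p$, and $1/v_p'\le1/v_p-\frac12\int_{\rm outside}Wg_p^2$. The claim follows.

*Proof of (ii).* Let $K_p$ be the Legendre reproducing kernel at $t_0$. Then $\int K_p^2=K_p(t_0)=(p+1)^2/2$. The Christoffel–Darboux formula gives $\int(t-t_0)^2K_p^2=O(p)$, so $K_p^2$ concentrates at $t_0$.

Taking $P=K_p$ gives the lower bound. The upper bound follows from $P(t_0)^2=(\int K_pP)^2\le\int K_p^2W^{-1}\int WP^2$. ∎

Under (G), a *cut-off function* is a smooth $\phi$ with compact support in $(-1,1)$, with $0\le\phi\le1$ and $|\phi^{(j)}|\le C(A/2)^j(j!)^s$ for all $j$. One can choose $\phi$ equal to one on any compact subinterval and supported in any neighborhood of it, by using a bump function of Gevrey order $s'\in(1,s)$.

**Lemma 4.**

*(i) Under (G), if $|u^{(k)}|\le LA^k(k!)^s$ on $[-1,1]$ for all $k$, then*
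$$|(\phi u)^{(k)}|\le CLA^k(k!)^s,\qquad |\mathcal F(\phi u)(\omega)|\le CL(1+|\omega|)^{1/2}e^{-\Phi(\omega)}.$$

*(ii) Under (G) or (A),*
$$\sup_{m\in\mathcal M}\ \inf_{P\in\mathcal P_{p_n}}\ \sup_I|m-P\circ\chi|=o(n^{-1/2}).$$

*Proof.* (i) The first bound follows from Leibniz's rule and $\sum_j\binom kj^{1-s}2^{-j}\le2$. Integration by parts then gives $|\mathcal F(\phi u)|\le CL(k!/z^k)^s$, where $z=(|\omega|/A)^{1/s}$. Take $k=\lfloor z\rfloor$ and use Stirling's formula.

(ii) Under (A) this is Bernstein's approximation theorem. Under (G), take $\phi=1$ on $I$, and put $\eta=1/(2\log\log n)$ and $\Omega=(1+\eta)\Omega_n$. In the Fourier inversion formula for $\phi m$, the frequencies $|\omega|>\Omega$ contribute at most $C\Omega^{3/2}e^{-\Phi(\Omega)}=o(n^{-1/2})$.

For $|\omega|\le\Omega$, apply Bernstein's theorem to $t\mapsto e^{i\omega ht}$ on $\mathcal E_{\sqrt\eta}$. Since $p_n\ge(1+2\eta)h\Omega_n$, the approximation error is at most

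$$C\eta^{-1/2}\exp\big(h\Omega\sinh\sqrt\eta-p_n\sqrt\eta\big)\le C\eta^{-1/2}\exp\big(-c_0\eta^{3/2}\Omega_n\big).$$

This is $o(n^{-1/2})$ because $s>1$. Integrating against $\mathcal F(\phi m)$ and taking real parts finishes the proof. ∎

**Lemma 5.** *For $\Omega>0$, let $b(\omega)=(\Phi(\Omega)-\Phi(\omega))_+$ and*
$$B=\frac1\pi\int b=\frac{2\Omega\Phi(\Omega)}{\pi(s+1)}.$$
*There are real functions $\psi$ and $F$ with the following properties.*

* *$\psi$ is supported on $[0,\infty)$, $\int\psi^2\le B$, and $G=1-\mathcal F\psi$ satisfies $|G|=e^{-b}$.*
* *$F=\psi$ on $(0,\infty)$, $F(0)=B$, and $|F^{(k)}|\le\Omega e^{\Phi(\Omega)}A^k(k!)^s$ for all $k$.*

*Proof.* We use the spectral factorization familiar from causal filtering (Yovits and Jackson, 1955). For $\operatorname{Im}z<0$, put

$$G(z)=\exp\Big\{-\frac1{\pi i}\int\frac{b(\omega)}{z-\omega}\,d\omega\Big\}.$$

Both $G$ and $1/G$ are bounded, and $G(z)=1-B/(iz)+O(|z|^{-2})$. On the real axis, $|G|=e^{-b}$ and $G(-\omega)=\overline{G(\omega)}$. Hence $1-G$ and $1/G-1$ are the Fourier transforms of real $L^2$ functions $\psi$ and $\psi_1$ supported on $[0,\infty)$.

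Let $F(u)=\psi(u)+\psi_1(-u)$. Then $\mathcal FF=1/\overline G-G$, which has modulus $e^b-e^{-b}$ and vanishes outside $[-\Omega,\Omega]$. So $F$ is smooth, and (4) gives the derivative bound. Moreover,

$$F(0)=\lim_{y\to\infty}y\int_0^\infty\psi(u)e^{-yu}du=\lim_{y\to\infty}y\,(1-G(-iy))=B.$$

Finally,

$$B-\int\psi^2=F(0)-\int\psi F=\frac1{2\pi}\int\overline G\,\mathcal FF=\frac1{2\pi}\int(1-e^{-2b})\ge0.\qquad∎$$

**Lemma 6.** *Let $S=S_n$ be a linear space of functions on a fixed finite union of intervals, on which $f$ and a weight $w$ are bounded and bounded away from zero. Suppose that Assumption E holds, that $\dim S=n^{o(1)}$, and that $\|u\|_\infty\le n^{o(1)}\|u\|_2$ on $S$.*

*Let $\hat g$ be the least squares fit in $S$ with nonrandom weights $w_n$ such that $w_n/w\to1$ uniformly. Let $\ell$ be a nonzero linear functional on $S$, let $\rho$ be its representer for the inner product $\int fwuu'$, and put $v=\int fw\rho^2$. For large $n$, uniformly over a set of designs of probability at least $1-e^{-n^{1/3}}$, the following hold conditionally on the design.*

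*(i) $\operatorname{Var}\ell(\hat g)\sim n^{-1}\int fw^2\sigma^2\rho^2$, and the variance computed from the inverse cross-product matrix is $(1+o(1))v/n$.*

*(ii) $|E\ell(\hat g)-\ell(u)|\le C\sqrt v\,\|g-u\|_\infty$ for every $u\in S$.*

*(iii) The centered and standardized $\ell(\hat g)$ is asymptotically standard normal.*

*Proof.* Apply Hoeffding's inequality to the entries of the Gram matrices in an orthonormal basis of $S$. With the stated probability,

$$\Big|\frac1n\sum a(x_i)u(x_i)^2-\int fau^2\Big|\le n^{-1/4}\|u\|_2^2\qquad\text{for all }u\in S,\ a\in\{w,\,w^2\sigma^2\}.$$

Let $\hat\rho$ represent $\ell$ for the empirical inner product with weights $w_n$. On this event $\|\hat\rho-\rho\|_2=o(\|\rho\|_2)$, and

$$\ell(\hat g)=\frac1n\sum w_n(x_i)\hat\rho(x_i)y_i.$$

The variance from the inverse cross-product matrix is $n^{-2}\sum w_n(x_i)\hat\rho(x_i)^2$. These facts give (i), and Cauchy–Schwarz gives (ii). Since $\max_i\hat\rho(x_i)^2/\sum_i\hat\rho(x_i)^2\le n^{-1+o(1)}$, Lyapunov's condition holds under Assumption E(b), which gives (iii). ∎

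## References

Armstrong, T. B. and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* 86.

Armstrong, T. B. and M. Kolesár (2020). Simple and honest confidence intervals in nonparametric regression. *Quantitative Economics* 11.

Cheng, M.-Y., J. Fan and J. S. Marron (1997). On automatic boundary corrections. *Annals of Statistics* 25.

Demanet, L. and A. Townsend (2019). Stable extrapolation of analytic functions. *Foundations of Computational Mathematics* 19.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, III. *Annals of Statistics* 19.

Eubank, R. L. and P. L. Speckman (1994). Nonparametric estimation of functions with jump discontinuities. *IMS Lecture Notes* 23.

*Extrapolation beyond overlap: Minimax risk and model sensitivity.* arXiv:2612.45279.

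Foulquié Moreno, A., A. Martínez-Finkelshtein and V. L. Sousa (2011). Asymptotics of orthogonal polynomials for a weight with a jump on $[-1,1]$. *Constructive Approximation* 33.

Gao, W. Y. (2018). Minimax linear estimation at a boundary point. *Journal of Multivariate Analysis* 165.

Gelman, A. and G. Imbens (2019). Why high-order polynomials should not be used in regression discontinuity designs. *Journal of Business and Economic Statistics* 37.

Ghosh, A., G. Imbens and S. Wager (2025, revised 2026). PLRD: Partially linear regression discontinuity inference. arXiv:2503.09907.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality. *Bernoulli* 1.

Golubev, Y. K., B. Y. Levit and A. B. Tsybakov (1996). Asymptotically efficient estimation of analytic functions in Gaussian noise. *Bernoulli* 2.

Hahn, J., P. Todd and W. van der Klaauw (2001). Identification and estimation of treatment effects with a regression-discontinuity design. *Econometrica* 69.

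Hale, N. and L. N. Trefethen (2008). New quadrature formulas from conformal maps. *SIAM Journal on Numerical Analysis* 46.

Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland.

Ibragimov, I. (2001). Estimation of analytic functions. *IMS Lecture Notes* 36.

Imbens, G. and S. Wager (2019). Optimized regression discontinuity designs. *Review of Economics and Statistics* 101.

Kalyabin, G. A. (2004). Sharp constants in inequalities for intermediate derivatives (the Gabushin case). *Functional Analysis and Its Applications* 38.

Lepski, O. V. and B. Y. Levit (1998). Adaptive minimax estimation of infinitely differentiable functions. *Mathematical Methods of Statistics* 7.

Lubinsky, D. S. (2008). Universality limits in the bulk for arbitrary measures on compact sets. *Journal d'Analyse Mathématique* 106.

Noack, C. and C. Rothe (2023). Donut regression discontinuity designs. arXiv:2308.14464.

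Porter, J. (2003). Estimation in the regression discontinuity model. Working paper.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics* 60.

Yovits, M. C. and J. L. Jackson (1955). Linear filter optimization with game theory considerations. *IRE National Convention Record*, Part 4.

Yu, P. (2016). Understanding estimators of treatment effects in regression discontinuity designs. *Econometric Reviews* 35.
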